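# The Optimal Cost of Teaching in the Order of Difficulty

Claude

*Autonomous unpublished manuscript*

> "Repetition is the mother of learning."
>
> Latin proverb

## Abstract

Shinohara and Miyano proved that a consistent learner fed with longer and longer examples learns in polynomial time under suitable conditions. We determine how many symbols must be read. An adviser that raises the length limit when corrections become rare is optimal for every length distribution, up to constant factors in the cost and the error. It needs to know only the failure probability $2^{-r}$. If this is also unknown, the term $r$ in the cost can be replaced by a nondecreasing function $R(r)$ if and only if $\sum_r 1/R(r)$ converges. No schedule fixed in advance does as well.

## 1. Introduction

The sample size of PAC learning [Val84] is known up to a constant factor. For VC dimension $d$ it is $\Theta((d+\log\frac1\delta)/\varepsilon)$ [EHKV89], [Han16], and a vote of three consistent hypotheses attains it [RZ26]. A bound of the same form holds for learning step-by-step solutions [Li26]. These results charge one unit for an example, however long it is.

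Shinohara and Miyano [SM89] took the lengths into account. Their main theorem says that a *crescendo algorithm*, which cuts off examples at a growing length limit, learns in polynomial time. The schedule is built from the polynomials in the hypotheses, and no lower bound is given. Recent work treats related resources. The curriculum of [RHD+26] uses a verifier to reduce the number of solutions requested, and [MGK+26] studies optimization with known sampling costs. Interrupting tasks of unknown duration has been studied for Las Vegas algorithms [LSZ93] and for bandits [CES19].

Our aim is to find the exact order of the cost behind the theorem of [SM89]. Let $\lambda$ be the length of a random example, let $\delta=2^{-r}$, and let $N_\varepsilon$ be the least $N>0$ with $\mathbf E\min(\lambda,N)\le\varepsilon N$. Up to constant factors in $\varepsilon$, the answer is

$$T=N_\varepsilon\,(d+r).$$

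1. An adviser given only $r$ reads $O(T)$ symbols. It knows nothing about $\varepsilon$, the dimension or the distribution. The dimension need only be bounded outside a set of small probability (Theorem 1).
2. For every length distribution, $\Omega(T)$ symbols are needed even when all these parameters are known (Theorem 2).
3. An adviser not given $r$ can achieve $O(N_\varepsilon(d+R(r)))$ if and only if $\sum_r1/R(r)<\infty$ (Theorems 1 and 3). Thus $r\log^2(2r)$ is possible and $r\log(2r)$ is not. There is no such loss when examples have unit cost.
4. Among schedules fixed in advance, the best worst-case cost is of order $T\log T$. It is of order $T^2$ if the limit may only increase (Theorem 5).

An adviser told the right limit could obtain a bound like the first from an optimal PAC learner. The difficulty is to find the limit without losing a logarithmic factor.

Several ingredients come from earlier work. Training on failures is the filtering idea of [Sch90], also used in [RHD+26]. Głuch and Urbanke [GU21] observe that $O(d)$ counterexamples would halve the error if one could tell where a hypothesis is wrong, and here the goal function tells us. Increasing a guess for an unknown dimension goes back to [LMR91], and sharing time among cutoffs to [LSZ93]. Summability conditions of Kraft type occur in unbounded search [BY76], and a price for an unknown confidence level occurs in mean estimation [DLLO16].

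Sections 2 and 3 set up the model. Section 4 bounds the number of corrections a learner can receive, and Section 5 proves the main theorem. Lower bounds are in Section 6, and fixed schedules are treated in Section 7.

## 2. Preliminary

We first recall the framework of [SM89]. Logarithms are to base 2.

**Definition 1.** A *problem* $D=(G,O)$ over a finite alphabet $\Sigma$ consists of a goal function $G:\Sigma^*\to\{0,1\}$ and a finite set $O$ of operations on $\Sigma^*$, all computable in polynomial time. A sequence $\sigma$ of operations is a *solution* of $x$ if $G(\sigma(x))=1$, and then $\langle x,\sigma\rangle$ is an *example* of length $\lambda=|x|+|\sigma|$. We write $X$ for the set of solvable instances, which we take to be nonempty strings. Examples are drawn independently from a distribution $\hat P$, whose marginal on $X$ is $P$.

**Definition 2.** A *learner* $L=(K_0,Q)$ has an initial machine $K_0$ and an algorithm $Q$. From a sample $\beta$, and in time polynomial in the number of symbols read, $Q$ produces a polynomial time machine $Q(\beta)$. Let $\mathcal K(Q)$ be the set of these machines.

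A machine *succeeds* on $x$ if it outputs a solution of $x$. Its *error* is the $P$-probability that it fails. We call $Q$ *consistent* if $Q(\beta)$ always succeeds on the instances in $\beta$. A learner *can learn* $D$ if, at each time beyond a polynomial in $1/\varepsilon$ and $1/\delta$, its latest machine has error at most $\varepsilon$ with probability at least $1-\delta$.

Theorem 2 of [SM89] states that some crescendo version of $Q$ can learn $D$ under the following conditions.

(1) $Q$ is consistent.

(2) On strings of length at most $n$, the machines in $\mathcal K(Q)$ compute at most $2^{d(n)}$ functions, where $d(n)$ is a polynomial.

(3) $n_\varepsilon=\min\{n: P(|x|>n)\le\varepsilon\}$ is polynomially bounded in $1/\varepsilon$.

(4) With probability one, $\lambda$ is bounded by a fixed polynomial in $|x|$.

We replace (2)–(4) by two quantities that are always finite.

**Definition 3.** For $0<\varepsilon<1$ and an integer $s\ge0$, put $\lambda_s=|x|+\max(|\sigma|-s,0)$ and

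$$N_{\varepsilon,s}=\min\{N>0:\ \mathbf E\min(\lambda_s,N)\le\varepsilon N\},\qquad N_\varepsilon=N_{\varepsilon,0}.$$

Let $d_\varepsilon$ be the least integer $d\ge1$ for which there is $A\subseteq X$ with $P(A)\ge1-\varepsilon$ such that the sets $\{x\in A: K\text{ succeeds on }x\}$, $K\in\mathcal K(Q)$, have VC dimension at most $d$.

The ratio $\mathbf E\min(\lambda_s,N)/N$ is nonincreasing, so the defining inequality holds for all $N\ge N_{\varepsilon,s}$. Also $N_{\varepsilon,s}\ge1/\varepsilon$. If $\lambda$ has a finite mean, then $N_\varepsilon\sim\mathbf E\lambda/\varepsilon$. If $\hat P(\lambda>n)=\Theta(n^{-a})$ with $0<a<1$, then $N_\varepsilon=\Theta(\varepsilon^{-1/a})$.

Whenever $\hat P(\lambda>n)\le\varepsilon/2$ we have $N_\varepsilon\le2n/\varepsilon$. Condition (2) gives $d_\varepsilon\le\max(1,d(n_\varepsilon))$. Hence (2)–(4) make $N_\varepsilon$ and $d_\varepsilon$ polynomially bounded in $1/\varepsilon$.

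We use two classical facts about a family of sets of VC dimension at most $d$ and $n$ independent points.

- For $n\ge\max(d,200)$, the probability that the frequency of some set differs from its probability by more than $0.1$ is at most $4(2en/d)^de^{-n/800}$ ([VC71] with Sauer's lemma).
- For some $n=O((d\log\frac2\eta+\log\frac2\delta)/\eta)$, with probability at least $1-\delta$ the points meet every set of probability greater than $\eta$ [BEHW89].

We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $e^u$ with probability at most $e^{-u}$. The next lemma is a standard consequence.

**Lemma 1.** *Let $U_i\in[0,1]$ have conditional mean $\bar U_i$ given the past. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-u}$:*

$$\sum_{i\le n}U_i\le2\sum_{i\le n}\bar U_i+u,\qquad\qquad \sum_{i\le n}U_i\ge\frac12\sum_{i\le n}\bar U_i-u.$$

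*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(U_i-2\bar U_i)$ and $\exp\sum(\bar U_i/2-U_i)$ are supermartingales. □

## 3. Adviser

**Definition 4.** An *adviser* reads each example from left to right, and finds out where $x$ and $\sigma$ end only on reading their last symbols. At any point it may drop the example for good and go to the next. It may run $Q$ and evaluate $G$, and it maintains a machine called its *knowledge*.

For an integer $r\ge1$, the adviser *reaches $(\varepsilon,r)$ at cost $T$* if, for each $t\ge T$, its knowledge after $t$ symbols has error at most $\varepsilon$ with probability at least $1-2^{-r}$.

The advisers we construct keep a sample $\beta$ and a list of machines, both initially empty. Their knowledge runs all machines in the list and returns an output that $G$ confirms, if there is one. Let $F$ be the set of instances on which every listed machine fails, and let $p=P(F)$. The error is at most $p$. Machines are never removed, so $F$ only shrinks.

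**Definition 5.** A *trial with cutoff $N$* draws an example $\langle x,\sigma\rangle$, reads $x$, and goes on to read $\sigma$ only if $x\in F$. It stops after $N$ symbols in any case. Its cost is therefore

$$Y=\min\bigl(N,\ |x|+\mathbf 1[x\in F]\,|\sigma|\bigr).$$

If $x\in F$ and $\lambda\le N$, the trial is a *correction*. The example is then appended to $\beta$, and $Q(\beta)$ is added to the list. If $x\in F$ and $\lambda>N$, the trial is a *miss*. The *excess* of a set of trials is its number of corrections minus its number of misses.

A miss costs exactly $N$ symbols.

Call $L$ *checkable* if one can run $K\in\mathcal K(Q)$ on $x$ and test its output in time polynomial in $|K|+|x|$. For such $L$, trials take time polynomial in the total number of symbols read, and the knowledge is a polynomial time machine. We need checkability only to pass from symbols to running time.

## 4. Number of Corrections

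The cutoff distorts the distribution of the corrections. The next lemma shows that the distortion is harmless as long as corrections outnumber misses. The constants in this section and the next are absolute.

**Lemma 2.** *Let $Q$ be consistent, let $d=d_{\varepsilon/10}$, and let $k\ge1$ be an integer. Trials are made from any state, each cutoff being determined by the past. Suppose that a rule, also depending only on the past, selects some trials, all of which begin with $\varepsilon<p\le2^k\varepsilon$. Then with probability at least $1-e^{-u}$ the excess of the selected trials never exceeds $C_1(kd+u)$.*

*Proof.* Divide the selected trials into stages. A stage opens with a selected trial, at which the failure set is $F_0$ and $p_0=P(F_0)$. It contains all selected trials from then on that begin with $p>0.9p_0$. Since $0.9^7<1/2$, there are at most $7k$ stages.

Fix a stage and condition on the history before it. Let $y_1,y_2,\ldots$ be those instances drawn in the stage that lie in $F_0$. If this sequence is finite, extend it by independent draws from $P_0=P(\cdot\mid F_0)$. Whether a trial belongs to the stage is decided before its example is drawn, so the $y_i$ are independent with law $P_0$.

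Call $y_i$ *spare* if it was drawn in the stage and lay outside the failure set at that moment. Given the history up to $y_{i-1}$, this has probability at most $0.1$. Every other $y_i$ of the stage is a correction or a miss.

Let $A$ be the set in the definition of $d_{\varepsilon/10}$, and put

$$H_K=\{x: K\text{ succeeds on }x\}\cup(X\setminus A),\qquad K\in\mathcal K(Q).$$

These sets have VC dimension at most $d$. Call $n$ *bad* if either of the following holds:

(i) More than $0.3n$ of $y_1,\ldots,y_n$ are spare.

(ii) Some $H_K$ with $P_0(H_K)\le0.2$ contains more than $0.3n$ of them.

Event (i) has probability at most $e^{-0.08n}$ by the Azuma–Hoeffding inequality, and (ii) is bounded by the inequality of [VC71]. Let $W$ be the largest bad $n$, or 0 if there is none. Summing these bounds gives $\Pr(W\ge n)\le e^{Cd-cn}$ for some constants $C,c>0$.

We show that the excess within the stage never exceeds $W+1$. Suppose that $y_{n+1}$ belongs to the stage. If $n\le W$, the excess just after it is at most $W+1$. If there is no correction among $y_1,\ldots,y_n$, it is at most 1.

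In the remaining case $n$ is not bad. Let $K$ be the newest machine just before $y_{n+1}$ is drawn. It fails on the whole current failure set, which is a subset of $F_0$ of probability greater than $0.9p_0$. Therefore

$$P_0(H_K)\le0.1+\frac{\varepsilon/10}{p_0}\le0.2.$$

By consistency, $H_K$ contains the instances of all earlier corrections. So $y_1,\ldots,y_n$ include at most $0.3n$ corrections and at most $0.3n$ spare points, and hence at least $0.4n$ misses. The excess just after $y_{n+1}$ is again at most 1.

Let $E_i\ge0$ be the largest excess attained within the $i$th stage, and let $E_i=0$ if there is no such stage. The bound on $W$ shows that $e^{cE_i/2}$ has conditional mean at most $e^{C'd}$ given the earlier stages. Thus $\mathbf E\exp(\frac c2\sum_iE_i)\le e^{7C'kd}$, and Markov's inequality completes the proof. □

## 5. When to move on

A *lesson* $(N,m)$ makes trials with cutoff $N$ until it has read at least $mN$ symbols. It reads fewer than $2mN$ symbols and contains at most $m$ misses. The following algorithm takes positive integers $m_0,m_1,\ldots$ as parameters.

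```
begin
  for j = 0, 1, 2, ... do
    m ← m_j;
    while a new lesson (2^j, m) yields at least 2m corrections do
      m ← 2m;
end
```

Mastery Algorithm

We call the $j$th iteration *level $j$*. The adviser stays at a level while it still finds, on average, two corrections in every $2^j$ symbols.

**Theorem 1.** *Let $Q$ be consistent and let $\hat P$ be arbitrary. Put*

$$T(\varepsilon,\rho)=\min_{s\ge0}\Bigl\{N_{\varepsilon/200,\,s}\,(d_{\varepsilon/10}+\rho)+s\Bigl(d_{\varepsilon/10}\log\frac2\varepsilon+\rho\Bigr)\Bigr\}\ \le\ N_{\varepsilon/200}\,(d_{\varepsilon/10}+\rho).$$

*(a) For each $r$, the mastery algorithm with all $m_j=r$ reaches $(\varepsilon,r)$ at cost $O(T(\varepsilon,r))$ for every $\varepsilon$.*

*(b) Let $R$ be positive and nondecreasing with $\sum_{r\ge1}1/R(r)\le1$. There is an adviser, whose only parameter is $R$, that reaches $(\varepsilon,r)$ at cost $O(T(\varepsilon,R(r)))$ for every $\varepsilon$ and every $r$.*

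*The implied constants are absolute. If $L$ is checkable and $R(r)$ is computable in time polynomial in $r$, the advisers run in time polynomial in the number of symbols read.*

**Remark 1.** Suppose that $P(|x|>n)=\Theta(n^{-1/2})$ and that $d(n)$ and the solution lengths are linear. The schedule in the proof in [SM89] reads on the order of $(\varepsilon\delta)^{-6}$ symbols before its guarantee applies. Part (b) gives $O(\varepsilon^{-4}+\varepsilon^{-2}r\log^2(2r))$, where $r=\lceil\log\frac1\delta\rceil$.

**Remark 2.** The parameter $s$ appears only in the analysis. If $|x|\le n$, $|\sigma|\le s$ and the dimension is $d$, part (a) gives $O(n(d+r)/\varepsilon+s(d\log\frac2\varepsilon+r))$. So the same adviser also has the exponential saving on solutions that [RHD+26] obtains in its model.

Both parts follow from one lemma.

**Lemma 3.** *Let $Q$ be consistent. Fix $\varepsilon,s,r$, and put $d=d_{\varepsilon/10}$ and $h=\lceil\log\frac1\varepsilon\rceil$. Let $J$ be the least integer with $2^J\ge\max(N_{\varepsilon/200,s},200s)$, and assume $m_J\ge r$. From any state, with probability at least $1-2^{-r}$, the mastery algorithm attains $p\le\varepsilon$ by the end of level $J$, and does so within*

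$$8\sum_{j\le J}2^jm_j+C_2\bigl(2^J(d+r)+sdh\bigr)$$

*symbols.*

*Proof.* Call a trial *live* if its level is at most $J$ and it begins with $p>\varepsilon$. The live trials form an initial segment of the run. A live trial has $Y\le\min(\lambda_s,2^J)+s\mathbf 1[x\in F]$, so its conditional mean cost satisfies

$$\bar Y\le\frac{\varepsilon2^J}{200}+sp.\tag{5}$$

Call a live trial at level $j$ *easy* if $2^j\ge200s$ and $p>2^{J-j}\varepsilon$. For an easy trial, (5) gives $\bar Y\le2^jp/100$. A miss costs $2^j$, so an easy trial is a miss with conditional probability at most $0.01p$, and a correction with conditional probability at least $0.99p$. Within a level the easy trials come first. At level $J$ all live trials are easy.

**Claim 1.** The probability that level $J$ ends with $p>\varepsilon$ is at most $2^{-r-1}$.

*Proof.* Consider a lesson $(2^J,m)$, and let $I$ be the indicator of a correction. Since $e^{4y}\le1+54y$ on $[0,1]$, every live trial of the lesson satisfies

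$$\mathbf E\bigl[e^{4Y/2^J-I}\bigm|\text{past}\bigr]\le1-(1-e^{-1})\,0.99p+0.54p\le1.$$

Hence the product of these factors over the live trials of the lesson is a supermartingale. If the lesson ends the level with $p>\varepsilon$, then all its trials are live and the product is at least $e^{4m-2m}$. This has probability at most $e^{-2m}$. The sum over $m=m_J,2m_J,4m_J,\ldots$ is at most $e^{-2r}/(1-e^{-2r})\le2^{-r-1}$.

**Claim 2.** Except with probability $3e^{-r-5}$, the easy trials cost $O(2^J(d+r)+sdh)$ in total.

*Proof.* For $k\ge1$, select the easy trials with $p\le2^k\varepsilon$, and let $\Pi_k$ be the running sum of their values of $p$. Put $u_k=r+k+5$. By Lemma 1, except with probability $2e^{-u_k}$, they include at all times at least $0.495\,\Pi_k-u_k$ corrections and at most $0.02\,\Pi_k+u_k$ misses. Together with Lemma 2 this gives

$$0.475\,\Pi_k\le C_1(kd+u_k)+2u_k$$

except with probability $3e^{-u_k}$. Thus $\Pi_k=O(kd+r)$ for all $k$, except with probability $2e^{-r-5}$.

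Group the easy trials according to the interval $(2^{k-1}\varepsilon,2^k\varepsilon]$ containing $p$. Their number is at most

$$\sum_{k\ge1}\frac{\Pi_k}{2^{k-1}\varepsilon}=O\Bigl(\frac{d+r}\varepsilon\Bigr),$$

and the sum of their values of $p$ is $\Pi_h=O(hd+r)$. By (5) and $s\le2^J$, the sum of their values of $\bar Y$ is $O(2^J(d+r)+sdh)$. Now apply Lemma 1 to $Y/2^J$ with $u=r+5$.

For $j<J$, let $k_j=J-j$ if $2^j\ge200s$, and let $k_j=h$ otherwise. A live trial at level $j$ that is not easy has $\varepsilon<p\le2^{k_j}\varepsilon$.

**Claim 3.** Except with probability $e^{-r-5}$, the following holds for all $j<J$. If a lesson $(2^j,m)$ consists of live trials that are not easy and yields at least $2m$ corrections, then

$$m\le M_j:=C_1(k_jd+r+J-j+5).$$

*Proof.* Select the live trials of level $j$, starting with the first lesson whose opening trial is not easy. Every lesson of the level except the last has excess at least $2m-m=m>0$. At the end of a lesson as in the claim, the excess of the selected trials is therefore at least $m$. Apply Lemma 2 with $u=r+J-j+5$, and sum the failure probabilities over $j$.

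The three exceptional events have total probability at most $2^{-r}$. Assume that none occurs. Number the lessons of level $j$ from 0, and suppose that lesson $n$ contains a live trial. Lessons $0,\ldots,n$ read fewer than $2^{n+2}2^jm_j$ symbols. There are three cases.

- If $n\le1$, this is at most $8\cdot2^jm_j$.
- If $n\ge2$ and lesson $n-1$ opens with an easy trial, then lesson $n-2$ consists of easy trials and costs at least $2^{n-2}2^jm_j$. The total is at most 16 times the cost of the easy trials of the level.
- Otherwise $j<J$, and Claim 3 applies to lesson $n-1$. The total is at most $8\cdot2^jM_j$.

Finally,

$$\sum_{j<J}2^jM_j=O\Bigl(\sum_{j<J}2^j\bigl((J-j)d+r\bigr)+\sum_{2^j<200s}2^jhd\Bigr)=O\bigl(2^J(d+r)+sdh\bigr).$$

With Claim 2, this bounds the cost of all live trials as stated. In particular there are finitely many. By Claim 1, we have $p\le\varepsilon$ after the last one. □

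*Proof of Theorem 1.* Choose $s$ attaining the minimum, and note that $2^J\le2N_{\varepsilon/200,s}+400s$. Part (a) is then immediate from Lemma 3.

For (b), monotonicity gives $r/R(r)\le1$, so $R(r)\ge r$. For $B=1,2,4,\ldots$ the adviser makes one *pass* of the mastery algorithm, starting again at level 0, with

$$m_j=\max\bigl(1,\ \#\{i\ge1:2^jR(i)\le B\}\bigr).$$

The pass stops at the end of a trial once it has read at least $33B$ symbols, or when the cutoff would exceed $B$. It therefore reads between $B$ and $34B$ symbols. The sample and the list are kept from one pass to the next.

Let $B$ be the least power of 2 that is at least $2^JR(r)$ and at least $C_2(2^J(d+r)+sdh)$. In this pass $m_J\ge r$, and

$$\sum_{j\le J}2^jm_j\le2^{J+1}+\sum_{i\ge1}\ \sum_{j:\,2^j\le B/R(i)}2^j\le2B+2B\sum_{i\ge1}\frac1{R(i)}\le4B.$$

By Lemma 3, with probability at least $1-2^{-r}$ the pass attains $p\le\varepsilon$ within $33B$ symbols and with cutoffs at most $B$. This happens no later than the moment at which it is stopped. The passes up to this one read at most $68B=O(T(\varepsilon,R(r)))$ symbols.

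Computing the $m_j$ requires only $R(1),\ldots,R(B)$, which gives the assertion on running time. □

## 6. Limits of Teaching

For lower bounds we allow any randomized adviser, with any form of knowledge, that has access to $G$ only by evaluating it. We call it *bounded* if there is a function $u$, independent of the problem and its alphabet, with two properties. The adviser makes at most $u(t)$ evaluations before reading symbol $t+1$, and its knowledge at that point makes at most $u(t+|x|)$ evaluations on input $x$.

Without such a restriction, exhaustive search would find solutions with no examples at all. The advisers of Theorem 1 are bounded. Our hard problems use large finite alphabets, which allows short examples to have large dimension.

Take symbols $0$, *marks* $a_0,\ldots,a_d$, and $b_1,\ldots,b_q$. The operation $o_\kappa$ appends $b_\kappa$. Let $\kappa_0=1$, and choose *keys* $\kappa_1,\ldots,\kappa_d$ independently and uniformly from $\{1,\ldots,q\}$. The goal function accepts exactly the strings $0^na_ib_{\kappa_i}$.

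The machine $Q(\beta)$ answers $o_{\kappa_i}$ on $0^na_i$ if $i=0$ or if $\beta$ shows $\kappa_i$. In all other cases it answers the empty sequence. This $Q$ is consistent, and its description does not involve the keys. Its machines compute at most $2^d$ functions, so $d_\varepsilon\le d$.

Let $\ell$ be a random positive integer and let $w(\ell)\in[0,1]$. Under $\hat P_w$ we draw $\ell$ and output $\langle0^{\ell-1}a_i,o_{\kappa_i}\rangle$. With probability $w(\ell)/2$ the index $i$ is uniform in $\{1,\ldots,d\}$, and the mark is called *hard*. Otherwise $i=0$. The law of $\lambda=\ell+1$ does not depend on $w$. We write $\mathbf E_w$ for expectation under $\hat P_w$, including the keys, and $\mathbf E_0$ for the case $w=0$.

**Lemma 4.** *Fix a bounded adviser, the law of $\ell$, and $d,t,w$, with $\alpha=\mathbf Ew(\ell)>0$. Let $Z$ be the sum of $w(\ell)$ over the examples whose marks are among the first $t$ symbols read. Let $\varphi$ be the probability under $\hat P_w$ that the error after $t$ symbols exceeds $\alpha/8$. As $q\to\infty$:*

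*(i) $\varphi\ge2^{-\mathbf E_0Z}-o(1)$.*

*(ii) If $\mathbf E_wZ\le d/2$, then $\varphi\ge1/2-o(1)$.*

*Proof.* Fix an instance $x$ with a hard mark $a_i$. Run the adviser with a goal function altered to reject all strings containing $a_i$, and halt if $a_i$ is read. If $t$ symbols are read without halting, run its knowledge on $x$.

This experiment is independent of $\kappa_i$, and it names at most $u(t)+u(t+|x|)+1$ candidates for $\kappa_i$. The true run agrees with it unless a candidate is right. So the probability that $a_i$ is unread and the knowledge succeeds on $x$ tends to 0. By dominated convergence and Markov's inequality, with probability $1-o(1)$ the solved instances with unread hard marks have probability less than $\alpha/8$.

Each hard mark has probability $\alpha/(2d)$. It therefore suffices to bound from below the probability that fewer than $d/2$ hard marks are read.

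For (i), couple the runs under $\hat P_w$ and $\hat P_0$ by using the same lengths, keys and coins. They agree until a hard mark is read. Since $1-y/2\ge2^{-y}$ on $[0,1]$, the probability that none is read is

$$\mathbf E_0\prod\bigl(1-w(\ell)/2\bigr)\ge\mathbf E_02^{-Z}\ge2^{-\mathbf E_0Z},$$

where the product is over the examples whose marks are read.

For (ii), whether a mark is read does not depend on which mark it is. The expected number of hard marks read is thus $\mathbf E_wZ/2\le d/4$, and Markov's inequality applies. □

**Theorem 2.** *Fix any distribution of $\lambda$ on $\{2,3,\ldots\}$, and let $d\ge1$, $r\ge2$ and $0<\varepsilon<1/16$. For every bounded adviser, even one designed for these data, there are a problem, a consistent $Q$ whose machines compute at most $2^d$ functions, and a distribution $\hat P$ with this length distribution, on which the adviser does not reach $(\varepsilon,r)$ at cost*

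$$t=\bigl\lfloor N_{16\varepsilon}\,(d+r)/8\bigr\rfloor.$$

*Proof.* Put $\ell=\lambda-1$ and $\alpha=8\varepsilon$. Let $n$ be the least integer with $\Pr(\ell>n)\le\alpha$. Let $w$ be 0 below $n$ and 1 above $n$, and choose $w(n)$ so that $\mathbf Ew(\ell)=\alpha$. Put $\nu=\mathbf E\min(\ell,n)/\alpha$. Then

$$\mathbf E\min(\lambda,2\nu)\le2\mathbf E\min(\ell,n)+2\nu\alpha=2\alpha\cdot2\nu.$$

Hence $N_{16\varepsilon}\le2\nu$ and $t\le\nu\max(d,r)/2$.

Given the keys, the coins and the earlier examples, let $V$ be the number of symbols the adviser would read from the next example if they were all 0, capped at what remains of the first $t$ symbols. The adviser reads the mark exactly when $\ell\le V$, and it spends at least $\min(\ell,V)$ symbols. For each value of $V$,

$$\mathbf E\bigl[w(\ell)\mathbf 1[\ell\le V]\bigr]\le\alpha\mathbf 1[V\ge n]\le\frac{\mathbf E\min(\ell,V)}\nu.$$

Summing over the examples shows that both $\mathbf E_0Z$ and $\mathbf E_wZ$ are at most $t/\nu\le\max(d,r)/2$. Use Lemma 4(ii) if $d\ge r$, and Lemma 4(i) otherwise. For large $q$ we get $\varphi>2^{-r}$, and the same holds for some fixed choice of keys. □

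The next theorem shows that the condition on $R$ in Theorem 1(b) is exact, since a convergent sum can be normalized by a constant factor. We use the law

$$\Pr(\ell=4^j)=2^{-j}\qquad(j\ge1),\tag{6}$$

for which the problems above satisfy all of (1)–(4). Here $\Pr(\ell>y)\le2/\sqrt y$, so $\mathbf E\min(\lambda,N)\le8\sqrt N$ and $N_\varepsilon\le64/\varepsilon^2$.

Let $w_j$ be the indicator of $\ell=4^j$. In Lemma 4 it corresponds to the error $\varepsilon_j=2^{-j-3}$. Let $z_j$ be the value of $\mathbf E_0Z$ for $w_j$. Reaching the mark of such an example takes $4^j$ symbols. Thus, for a constant $0<c\le1$ and $\Gamma=4096/c^2$,

$$N_{c\varepsilon_j}\le\Gamma4^j,\qquad\qquad\sum_j4^jz_j\le t.\tag{7}$$

**Theorem 3.** *Let $R$ be positive and nondecreasing, and let $0<c\le1$. Suppose that one bounded adviser reaches $(\varepsilon,r)$ at cost $O(N_{c\varepsilon}(d_{c\varepsilon}+R(r)))$ for all $\varepsilon$ and $r$, uniformly over all problems, learners and distributions satisfying (1)–(4). Then $\sum_r1/R(r)<\infty$.*

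*Proof.* Take $d=1$ and the law (6). After multiplying $R$ by a constant, we may assume that the cost is at most $N_{c\varepsilon}R(r)$. Fix $r_0\ge2$, and put $t=\lceil4\Gamma R(r_0)\rceil$.

There are finitely many pairs $(j,r)$ with $r\le r_0$ and $\Gamma4^jR(r)\le t$. For large $q$, Lemma 4(i) gives $2^{-z_j}\le2^{1-r}$, that is, $z_j\ge r-1$, for all of them. Hence

$$z_j\ge\#\{r:\ 2\le r\le r_0,\ \Gamma4^jR(r)\le t\}.$$

For each $r\le r_0$, the largest $j\ge1$ with $\Gamma4^jR(r)\le t$ exists and satisfies $4^j>t/(4\Gamma R(r))$. By (7),

$$t\ge\sum_j4^jz_j\ge\sum_{r=2}^{r_0}\frac t{4\Gamma R(r)}.$$

So $\sum_{r=2}^{r_0}1/R(r)\le4\Gamma$ for every $r_0$. □

## 7. Teaching with a Timetable

We return to algorithms of the kind used in [SM89], which never test the learner.

**Definition 6.** A *timetable* is a pair of positive integer functions $v\le g$. In phase $i$, the algorithm $Q[v,g]$ starts on a fresh example, reads at most $v(i)$ symbols of each example, and stops after $g(i)$ symbols. Its knowledge is $Q(\beta)$, where $\beta$ consists of all examples read completely. The timetable is *increasing* if $v$ is nondecreasing.

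If only polynomial time is wanted, one timetable serves for all problems, and checkability is not needed. The hypotheses of the following theorem are implied by (1)–(4). They allow most solutions of an instance to be arbitrarily long.

**Theorem 4.** *Let $Q$ be consistent and let $d_\eta$ be polynomially bounded in $1/\eta$. Suppose that there is a polynomial $f$ such that, for every $\eta$, the instances $x$ with*

$$\hat P\bigl(\lambda\le f(1/\eta)\bigm|x\bigr)\ge1/f(1/\eta)$$

*have probability at least $1-\eta$. Then $Q[v,g]$ with $v(n)=g(n)=n$ can learn $D$.*

*Proof.* Put $\eta=\varepsilon/3$ and $n=\lceil f(1/\eta)\rceil$, and let $A$ be the set in the definition of $d_\eta$. The sets

$$E_K=\{\langle x,\sigma\rangle:\ x\in A,\ \lambda\le n,\ K\text{ fails on }x\}$$

have VC dimension at most $d_\eta$. If $K$ has error greater than $\varepsilon$, then $\hat P(E_K)>\eta/n$.

By [BEHW89], there is $M$, polynomial in $1/\varepsilon$ and $\log\frac2\delta$, such that the first examples of phases $n,\ldots,n+M-1$ meet all these $E_K$ with probability at least $1-\delta$. Such an example in $E_K$ is read completely, and by consistency $K$ is never produced afterwards. At most $(n+M)^2$ symbols are read by then. □

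The last theorem measures what a timetable loses in comparison with Theorem 1.

**Theorem 5.** *Consider all problems, all $\hat P$, and all consistent $Q$ whose machines compute at most $2^d$ functions, where $d\ge1$ varies. Fix $0<c\le1/2$, and put $T=N_{c\varepsilon}(d+r)$.*

*(a) Some timetable always reaches $(\varepsilon,r)$ at cost $O(T\log T)$. None does so at cost $o(T\log T)$.*

*(b) Some increasing timetable always reaches $(\varepsilon,r)$ at cost $O(T^2)$. No increasing timetable does so at cost $o(T^2)$.*

*Proof.* We begin with the upper bounds. Let $N$ be the least power of 2 with $N\ge N_{\varepsilon/2}$. Then $\hat P(\lambda>N)\le\varepsilon/2$. So a machine of error greater than $\varepsilon$ fails on an example of length at most $N$ with probability greater than $\varepsilon/2$. By a union bound, $M=\lceil2(d+r+1)/\varepsilon\rceil$ examples read with cutoff at least $N$ exclude all such machines, except with probability $2^{-r-1}$.

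For $v(n)=g(n)=n$ these examples are obtained within $(N+M)^2=O(T^2)$ symbols. For (a), use the phases $(v,g)=(2^j,2^b)$ for $b=0,1,\ldots$ and $j=0,\ldots,b$, as in [LSZ93]. By Lemma 1, except with probability $2^{-r-1}$, reading $M$ examples with cutoff $N$ costs at most $N(\varepsilon M+r+1)=O(T)$. A phase with cutoff $N$ and at least this length is completed within $O(T\log T)$ symbols.

For the lower bound in (a), use the law (6). A timetable ignores the marks, so $\mathbf E_{w_j}Z=z_j$, whatever $d$ and $q$ are. Let $t$ be large and $J=\lfloor\frac14\log t\rfloor$. By (7), some $j\le J$ has $4^jz_j\le t/J$. Take $d=\max(1,\lceil2z_j\rceil)$. By Lemma 4(ii), the timetable does not reach $(\varepsilon_j,2)$ at cost $t$, although

$$T\le\Gamma4^j(d+2)\le\Gamma\bigl(2t/J+3\sqrt t\bigr)=O(t/\log t).$$

For the lower bound in (b), suppose that an increasing timetable has cost $o(T^2)$. Let $v_t$ be the cutoff in force at the $t$th symbol. Take $w=1$, $\varepsilon=1/8$ and $r=2$.

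First let $\ell$ be the constant $n$ and $d=1$, so that $T=O(n)$. No mark is read while $v_t<n$. By Lemma 4, we must have $v_t\ge n$ for some $t=o(n^2)$. Since $v_t$ is nondecreasing, $v_t/\sqrt t\to\infty$.

Now fix a large $t$. Let $\ell=t+1$ with probability $\gamma=c/16$, and let $\ell=1$ otherwise. Then $N_{c\varepsilon}\le2/\gamma$, so $T=O(d)$. A phase $i$ completed within the first $t$ symbols contains at most $g(i)/v(i)+1\le2g(i)/v(i)$ long examples. The number of long examples begun within the first $t$ symbols is therefore at most

$$1+2\sum_{i\le t}\frac1{v_i}=o(\sqrt t).$$

Each new example is long with probability $\gamma$, so the expected number of all examples begun is also $o(\sqrt t)$. Thus Lemma 4(ii) applies with some $d=o(\sqrt t)$, and $(\varepsilon,2)$ is not reached at cost $t$. This contradicts the assumed cost, since $T^2=o(t)$. □

## 8. Conclusion

We have determined the number of symbols needed in the framework of [SM89], for every length distribution and up to constant factors in the cost and the error. Teaching in increasing order of length is optimal when the confidence level is given and the learner's own failures set the pace. When the confidence level is not given, an adviser that periodically returns to short examples attains every confidence term $R(r)$ that can be attained at all.

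The lower bounds treat the goal function as a black box. We have not shown that the refinement for long solutions in Theorem 1 is optimal for every joint distribution of $|x|$ and $|\sigma|$.
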